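# When More Clusters Need Fewer Samples: Min-Sum Clustering and Balanced *k*-Median via Random Sampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We determine, up to logarithmic factors, how many points of a metric space must be inspected to approximate *min-sum k-clustering* and *balanced k-median*. Let $Q$ be the ratio of the diameter to the permitted additive error in the average cost. For all $k$ from $2$ up to a constant fraction of $Q$, the answer is
$$\widetilde\Theta\left(\frac{Q}{\sqrt k}+k^{1/3}Q^{2/3}\right),$$
both for estimating the optimal cost and for reporting the cluster of a given point. The sample size is therefore not monotone in $k$: it falls from $Q$ to $Q^{4/5}$, reached at $k=Q^{2/5}$, and then rises again. Earlier bounds were at least quadratic in $Q$ and increasing in $k$.

The upper bound uses uniform sampling and a polynomial-time procedure that extends any clustering of the sample to the whole space. For min-sum clustering it loses only a factor $1+\beta$, for any fixed $\beta>0$. The lower bound holds for every constant approximation ratio, even for adaptive algorithms on ultrametrics.

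*Keywords: clustering; min-sum clustering; balanced k-median; random sampling; sample complexity*

## 1. INTRODUCTION

In most clustering problems a solution with more clusters takes more data to learn. We study two problems in which a second effect works in the opposite direction. Let $(V,\mu)$ be a metric space with $n$ points and diameter at most $\Delta$. For a partition $V_1,\dots,V_k$ of $V$ with centers $c_1,\dots,c_k\in V$, consider the average costs
$$\mathrm{sum}=\frac1{n^2}\sum_{i}\sum_{x,y\in V_i}\mu(x,y),\qquad \mathrm{bal}=\frac1{n^2}\sum_i|V_i|\sum_{x\in V_i}\mu(x,c_i).$$
The *min-sum k-clustering problem* minimizes the first, and the *balanced k-median problem* minimizes the second. We write $\mathrm{opt}_{\rm sum}(V)$ and $\mathrm{opt}_{\rm bal}(V)$ for the optima. Clusters may be empty, and a center need not belong to its cluster. The triangle inequality gives $\mathrm{sum}\le2\,\mathrm{bal}$. Choosing the best center in each cluster gives $\mathrm{bal}\le\mathrm{sum}$.

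In both problems a point pays in proportion to the size of its cluster. When $k$ grows there is more to learn, but each mistake is cheaper. This raises the question of this article: *does the sample really have to grow with the number of clusters?*

We work in the model of Czumaj and Sohler [8], which allows a constant approximation ratio and an additive error $\epsilon$. Throughout, $Q=\Delta/\epsilon$. An algorithm *inspects* a point if it asks for a distance involving that point. We consider two tasks:

- estimate the optimal cost;
- compute a good clustering *locally*, in the sense of [19]. Given a point $x$ and a random string shared by all points, the algorithm returns the index of the cluster of $x$. We count the points inspected for one such answer.

For $k\ge Q$ a random partition already has expected min-sum cost at most $\epsilon$, so the range of interest is $k<Q$.

### 1.1. Previous Research

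*1.1.1. Uniform Sampling.* Czumaj and Sohler [8] analyzed an $\alpha$-approximation algorithm run on a uniform sample. With $\widetilde O(k^3Q^2+kQ\alpha^2/\beta^2)$ points they obtained additive error $\epsilon$, with factor $2(\alpha+\beta)$ for balanced $k$-median and $4(\alpha+\beta)$ for min-sum clustering. Their partition of $V$ is found by solving an assignment problem on the entire input. In statistics, Clémençon [7] studied the min-sum objective over classes of partitions of bounded complexity.

*1.1.2. Dense Graphs.* Min-sum clustering is the complement of Max-$k$-Cut, so sampling results for dense graphs [2, 14] are relevant. The strongest is due to Bender and Krauthgamer [6]. It implies that $O(Q^2\log k)$ points suffice to estimate the optimum, with no multiplicative error and without the triangle inequality. For the related task of testing $k$-colorability, the known bounds are linear in the inverse accuracy and grow with $k$; see [21].

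*1.1.3. Multiplicative Approximation.* Behsaz et al. [5] gave an $O(\log n)$-approximation for both problems. Fernandez de la Vega et al. [12] gave an approximation scheme for min-sum clustering with fixed $k$, and Karthik et al. [15] recently reduced its running time to $n^{1+o(1)}$. Small summaries of the input were constructed in [9] and, for doubling metrics, in [10]. All these algorithms inspect every point.

### 1.2. New Contribution

Let
$$s^*(k,Q)=\frac Q{\sqrt k}+k^{1/3}Q^{2/3}.$$

*1.2.1. Upper Bound.* We show that $\widetilde O(\beta^{-12}s^*)$ uniform points suffice (Theorems 1 and 2). An $\alpha$-approximation on the sample yields a local algorithm whose expected cost has additive error $\epsilon$ and ratio $(1+\beta)\alpha$ for min-sum clustering. For balanced $k$-median the ratio is $2(1+\beta)\alpha$. The min-sum optimum of the sample also estimates that of $V$ within factor $1\pm\beta$ and additive error $\epsilon$. Since $s^*\le2Q$, the bound $k^3Q^2$ of [8] drops to at most $\widetilde O(Q)$ for every $k$, and the factor 4 disappears.

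*1.2.2. Lower Bound.* For every constant ratio, both tasks require $\Omega(s^*/\log^4Q)$ points when $2\le k\le cQ$, where $c>0$ depends only on the ratio (Theorem 3). Hence $Q^{2/5}$ clusters need polynomially fewer points than two clusters.

We do not optimize the logarithmic factors or the dependence on $\beta$. The matching bounds concern inspected points, not distance queries.

### 1.3. High Level Description of Our Approach

All samples are drawn independently and uniformly at random, with repetition.

> **Sampling and extension scheme** $(V,\mathbb A,s)$
>
> 1. Draw a sample $S$ of size $s$ and cluster it with algorithm $\mathbb A$.
> 2. Merge clusters while this is cheap. Keep the emptied clusters as spares.
> 3. On a second sample $T$ of size $s$, learn prices for joining the clusters.
> 4. Send each point of $V$ to the cluster that is cheapest for it.

The analysis has three steps.

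(i) When no cheap merge remains, most clusters either are expensive enough to pay for their own sampling error, or nearly coincide with *islands*. These are isolated balls determined by $V$ alone.

(ii) Islands do not depend on the sample, so they need not be counted in a union bound. This lets us bound the average cheapest price on $V$ by the average price paid on $S$, for all price vectors at once.

(iii) Given this inequality, multiplicative weights finds a good assignment.

Several tools come from earlier work. The alternative between cheaply removing a cluster and having a rigid solution appears in [13, 17]. Balls with a prescribed product of mass and radius are in the spirit of [16]. Linearizing a quadratic objective and sampling the resulting program follows [2, 4, 6], and separating the core of a cluster from its far points follows [12]. Step (iii) adapts online stochastic packing [1, 11]. The lower bound uses moment matching, as in [18, 20]. The new parts are steps (i) and (ii) and the hard instances.

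## 2. EXTENDING A CLUSTERING OF THE SAMPLE

We allow distinct points at distance zero. Let $P$ be the uniform measure on $V$ and $P_S$ the empirical measure of $S$. For a measure $\nu$, we write $\nu(f)$ for the integral of $f$. If $f$ has two arguments, then $f(\nu,y)$ and $f(\nu,\nu')$ denote its integrals in one or both arguments.

A *fractional clustering* of $V$ consists of centers $c_1,\dots,c_k$ and nonnegative measures $\nu_1,\dots,\nu_k$ with sum $P$. With $\rho_i=\mu(\cdot,c_i)$, its costs are
$$\mathrm{sum}(\nu)=\sum_i\mu(\nu_i,\nu_i),\qquad\mathrm{bal}(\nu)=\sum_i\nu_i(V)\,\nu_i(\rho_i).$$
In the same way, a clustering of $S$ is given by centers in $S$ and measures $\sigma_i$ with sum $P_S$.

**Theorem 1.** *Let $k,s\ge2$ and $0<\beta\le1$. For a suitable absolute constant $c$, put*
$$\theta=\frac{c\ln^2s}{\beta^{12}s},\qquad\lambda=\max\left\{\frac\theta{\sqrt k},\ \sqrt k\,\theta^{3/2}\right\}.$$
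*Let $S,T$ be independent samples of size $s$, and let $\sigma$ be a $k$-clustering of $S$, computed from $S$ in any way. In time $O(ks^2)$ one can compute a description of a fractional clustering $\nu$ of $V$, with the same centers, that has the following property. With probability at least $1-s^{-2}$ over $S$ and $\sigma$, for both $\mathrm{cost}\in\{\mathrm{sum},\mathrm{bal}\}$,*
$$\mathbf E_T[\mathrm{cost}(\nu)]\le\mathrm{cost}(\sigma)+\beta\,\mathrm{bal}(\sigma)+O(\Delta\lambda\log k).$$
*Given the distances from a point $x$ to $S$, a label $i$ can be drawn with probability $\nu_i(x)/P(x)$ in time $O(ks)$.*

We scale so that $\Delta=1$. If $k\theta>1$, then $\nu_i=P/k$ has cost at most $1/k\le\lambda$. We therefore assume $k\theta\le1$. In particular, $s$ is large.

Let $\gamma=\beta/c_0$ for a large constant $c_0$, and set
$$\eta=\gamma^2,\qquad\xi=\eta^3\theta,\qquad\tau=\theta^2/\lambda.$$
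Constants in $O(\cdot)$ do not depend on $c_0$. We choose $c$ last, so that $\xi$ is a sufficiently large constant times $\ln^2s/(\eta^3s)$. The definitions give
$$s^{-2}\le k\theta^2\le\lambda\le\theta\le\tau\le1/k,\qquad k\theta\tau\le\lambda,\qquad\tau/k\le\lambda.\tag{1}$$

### 2.1. The Extension Algorithm

*Merging.* Let $p_i=\sigma_i(V)$, and let $r_i=\sigma_i(\rho_i)/p_i$, with $r_i=0$ for an empty cluster. Let $m$ be the current number of empty clusters. While two nonempty clusters satisfy
$$p_ip_j\bigl(r_i+r_j+\mu(c_i,c_j)\bigr)\le\frac\lambda{m+1},\tag{2}$$
move all points of the smaller one into the larger one. All centers stay fixed.

Suppose that $p_i\ge p_j$. Such a move increases sum by $2\mu(\sigma_i,\sigma_j)$. It increases bal by at most $p_ip_j(r_i+r_j)+(p_i+p_j)p_j\mu(c_i,c_j)$. Each of these is at most twice the left side of (2). Since each move increases $m$, the total increase is $O(\lambda\log k)$. From now on $\sigma,p_i,r_i,m$ refer to the clustering after merging.

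*Sizes and tests.* The *nominal size* of cluster $i$ is $a_i=\max\{p_i,\theta\}$ if it is nonempty, and $a_i=\tau$ if it is empty. Let $R_i$ be the least positive multiple of $s^{-2}$ that is at least $p_ir_i/(\gamma a_i)$. With $B=\sum_ia_ip_ir_i\le1$, we have
$$\sum_ia_i\le2,\qquad B\le\mathrm{bal}(\sigma)+\lambda,\qquad\sum_ia_i^2R_i\le B/\gamma+2\lambda.\tag{3}$$
Writing $z_+=\max\{z,0\}$, define
$$e_i(x)=(\rho_i(x)-R_i)_+,\qquad g_i=a_ie_i,\qquad\varphi_i(x,y)=\frac{(\mu(x,y)-e_i(x)-e_i(y))_+}{2R_i}.$$
By the triangle inequality, $0\le\varphi_i\le1$. The *tests* of cluster $i$ are the constant function $1$ and the functions $\varphi_i(\cdot,y)$ for $y\in S$. There are at most $k(s+1)\le s^2$ tests in all. The *budget* of a test $\phi$ of cluster $i$ is
$$q_{i\phi}=\sigma_i(\phi)+c_1\eta a_i\le2a_i,$$
where $c_1$ is the absolute constant of Lemma 2.5.

*Learning prices.* Each test has a weight $w_{i\phi}$, initially $s^{-4}$. Let $T=(x_1,\dots,x_s)$. In step $t$, the current weights define the rule
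$$\chi_t(x)=\arg\min_i\Bigl(g_i(x)+\sum_\phi w_{i\phi}\phi(x)\Bigr),$$
with ties broken by index. Then every weight $w_{i\phi}$ is multiplied by
$$1+\eta\bigl(\phi(x_t)\mathbf 1[\chi_t(x_t)=i]-q_{i\phi}\bigr).$$

*Output.* Let $\nu_i^t$ be the restriction of $P$ to $\chi_t^{-1}(i)$, and let $\nu_i=\frac1s\sum_t\nu_i^t$. To label $x$, choose $t$ uniformly and return $\chi_t(x)$. Storing the $s$ weight vectors gives the running times in Theorem 1.

### 2.2. Overview of the Analysis

The following informal calculation explains the two terms of $\lambda$. Suppose that $u$ clusters are cheap but are not islands. The sample may then misjudge a mass of about $u/s$. Putting this mass into the smallest cluster costs about $u/(ks)$. Alternatively, we can empty $m$ clusters at cost about $m/(us)$ and spread the mass over them at cost about $u^2/(ms^2)$. The worst cases are $u=\sqrt k$ and $u=k$, which give $1/(\sqrt k\,s)$ and $\sqrt k/s^{3/2}$.

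Until Section 2.7 we assume that $n\le s^{12}$, so that union bounds over $V$ cost only logarithms.

### 2.3. Islands and Typical Samples

For $z\in V$ and $b>0$, the *inner ball* and the *outer ball* of $(z,b)$ are the closed balls around $z$ of radii $\theta/b$ and $4\theta/b$.

**Definition 2.1 (islands).** A pair $(z,b)$ with $b\ge\theta$ is an *island* of size $b$ if its inner ball has $P$-measure at least $(1-4\eta)b$ and its outer ball has $P$-measure at most $(1+4\eta)b$.

Fix a maximal family $\mathcal I$ of islands with pairwise disjoint inner balls. It does not depend on $S$, and $|\mathcal I|\le n$.

**Lemma 2.2.** *The inner ball of any island $(y,a)$ meets the inner ball of exactly one $(z,b)\in\mathcal I$, called its representative. The sizes $a,b$ are within a factor $1+9\eta$, and for all $x\in V$,*
$$|b\mu(x,z)-a\mu(x,y)|\le9\eta\,a\mu(x,y)+3\theta.$$

*Proof.* By maximality, some such $(z,b)$ exists. The inner ball of the island of larger size lies in the outer ball of the other. Hence the ratio of the sizes is at most $(1+4\eta)/(1-4\eta)\le1+9\eta$. It follows that $b\mu(y,z)\le3\theta$, which gives the inequality.

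It also follows that the inner ball of $(z,b)$ lies in the outer ball of $(y,a)$. The measure of this outer ball is too small for it to contain two disjoint such inner balls. ∎

Next we list the sets that occur in the analysis. For every center in $V$ and every radius $R\in\{j/s^2:1\le j\le s^3\}$, form $e$ and $\varphi$ as in Section 2.1. Let $\ell=\lceil7\eta^{-2}\ln s\rceil$. Let $\mathcal F$ contain, for each center and radius, the function $e$ and all averages of $\ell$ functions from $\{1\}\cup\{\varphi(\cdot,y):y\in V\}$, with repetitions allowed. Then $|\mathcal F|=s^{O(\ell)}$.

We use the following standard sparsification [3].

> (∗) For a fixed center and radius, every convex combination of $1$ and the functions $\varphi(\cdot,y)$ is within $\eta$ of some member of $\mathcal F$ at all points of $V$.

Indeed, by Lemma A.1, the average of $\ell$ random terms of the combination fails with probability at most $2n\exp(-2\ell\eta^2)<1$.

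A *basic set* is a set $\{x:vf(x)+v'f'(x)>t\}$ with $f,f'\in\mathcal F$ and real $v,v',t$. Halfplanes cut only $O(n^2)$ subsets from $n$ points in the plane, so there are $s^{O(\ell)}$ basic sets.

For $j\ge1$, let $\mathcal A_j$ consist of all intersections of at most $j$ basic sets with one set of the form
$$\{x:b\mu(x,z)>t\text{ for all }(z,b)\in J\}.$$
Here $t$ is real, and $J$ is obtained from $\{(z,b)\in\mathcal I:b\ge b_0\}$, for some $b_0$, by deleting at most $j$ members. There are at most $(n+1)^{j+1}$ choices of $J$, and each gives at most $n+1$ sets. Thus $|\mathcal A_j|=s^{O(\ell j)}$. Every basic set belongs to $\mathcal A_1$.

**Lemma 2.3.** *With probability at least $1-s^{-3}$, the sample $S$ satisfies*

*(a) $|P_S(A)-P(A)|\le\eta\max\{P(A),\theta\}$ for every ball $A$;*

*(b) $P(A)\le(1+\eta)P_S(A)+j\xi$ for all $j\ge1$ and $A\in\mathcal A_j$.*

*Proof.* There are at most $n^2$ balls. By Lemma A.1, each violates (a) with probability at most $2\exp(-s\eta^2\theta/3)$.

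If $A$ violates (b), then
$$P(A)-P_S(A)>\tfrac12(\eta P(A)+j\xi)\ge\sqrt{\eta P(A)j\xi}.$$
This has probability at most $\exp(-s\eta j\xi/2)$. Since $s\eta\xi$ is a large constant times $\ell\ln s$, a union bound over $A$ and $j$ completes the proof. ∎

We call such a sample *typical*. In Sections 2.4–2.6 we fix a typical $S$.

### 2.4. Clusterings That Admit No Cheap Merge

Put
$$U=\min\{k,(m+1)\theta/\lambda\}\ge1,\qquad M=\frac B{\eta\theta}+k\theta.$$

**Lemma 2.4.** *The clusters can be divided into regular and irregular ones so that $(c_i,a_i)$ is an island for every regular $i$, and the following holds. Let $u$ be the number of irregular clusters. Call a member of $\mathcal I$ unused if it represents no regular cluster.*

*(a) Apart from at most $25U$ exceptions, the irregular clusters have total nominal size at most $2M/\eta$.*

*(b) Apart from at most $8u$ exceptions, the unused islands have total size at most $4M$.*

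*Proof.* By the balls of cluster $i$ we mean those of $(c_i,a_i)$. Call a nonempty cluster *tight* if $p_i\ge\theta$ and $p_ir_i\le\eta\theta$, and *loose* otherwise. An element of $S$ is *stray* if its cluster is loose or if it lies outside the inner ball of its cluster.

A loose cluster satisfies $a_i\le\theta+a_ip_ir_i/(\eta\theta)$. A tight cluster has $a_i=p_i$, and by Markov's inequality its stray mass is at most $a_ip_ir_i/\theta\le\eta a_i$. Hence the total stray mass is at most $M$, and so is the total nominal size of the loose clusters. By Lemma 2.3(a), we also have
$$P(\text{inner ball of }i)\ge(1-2\eta)a_i\quad\text{for every tight }i.\tag{4}$$

Call a tight cluster *light* if $a_i\le\lambda/(12\theta(m+1))$, and *heavy* otherwise. There are at most $12(m+1)\theta/\lambda$ heavy clusters.

Suppose that two light clusters satisfy $a_i\le a_j$ and $\mu(c_i,c_j)\le10\theta/a_i$. Then the left side of (2) is at most $12\theta a_j\le\lambda/(m+1)$, and they would have been merged. Therefore the balls of radii $5\theta/a_i$ around the light centers $c_i$ are pairwise disjoint. If the inner ball of a heavy cluster $h$ meets the outer ball of a light cluster $i$, then $\mu(c_h,c_i)\le5\theta/a_i$. So for each $h$ this happens for at most one $i$.

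Declare $i$ *regular* if it is light, and its outer ball meets no inner ball of a heavy cluster and contains stray mass at most $\eta a_i$. All non-stray elements in this outer ball belong to cluster $i$, so its $P_S$-measure is at most $(1+\eta)a_i$. By Lemma 2.3(a) and (4), $(c_i,a_i)$ is an island.

For (a), the exceptions are the empty clusters, the heavy clusters, and the light clusters excluded because of a heavy one. Since $\lambda\le\theta$, they number at most $\min\{k,25(m+1)\theta/\lambda\}\le25U$. The loose clusters have total nominal size at most $M$. The light clusters excluded because of stray mass have disjoint outer balls, so their total nominal size is at most $M/\eta$.

For (b), the islands $(z,b)\in\mathcal I$ whose inner ball contains stray mass at least $b/4$ have total size at most $4M$. Consider any other unused island. Its inner ball has $P_S$-measure at least $b/2$, so it contains non-stray mass at least $b/4$. All of this mass comes from tight irregular clusters.

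If a tight cluster $i$ contributes to that mass, then $b\ge a_i/2$. This is clear when $a_i\le b$. Otherwise the inner ball of $i$ lies in the outer ball of the island, and the claim follows from (4). Now charge each contributing cluster its contribution divided by $b$. Every island under consideration distributes at least $1/4$, and every irregular cluster receives at most $2$ in total. Hence there are at most $8u$ such islands. ∎

### 2.5. Prices on $S$ Bound Prices on $V$

The next lemma is the central step. We treat each price level separately, and at each level we replace as many clusters as possible by their representatives.

**Lemma 2.5.** *There is an absolute constant $c_1$ with the following property. For arbitrary nonnegative weights on the tests, let $h_i=\sum_\phi w_{i\phi}\phi$ and $w_i=\sum_\phi w_{i\phi}$. Then*
$$P\bigl(\min_i(g_i+h_i)\bigr)\le\sum_i\sigma_i(g_i+h_i)+c_1\eta Z,\qquad\text{where }Z=B+\lambda+\sum_ia_iw_i.$$

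*Proof.* By (∗), choose $f_i\in\mathcal F$ with values in $[0,1]$ and $|h_i-w_if_i|\le\eta w_i$. Put $\pi_i=g_i+w_i(f_i+\eta)$ and $F=\min_i\pi_i$. Then
$$g_i+h_i\le\pi_i\le g_i+h_i+2\eta w_i,$$
and each set $\{\pi_i>t\}$ is basic. Moreover,
$$P_S(F)\le\sum_i\sigma_i(\pi_i)\le\sum_i\sigma_i(g_i+h_i)+2\eta Z\le2Z.$$
It therefore suffices to prove
$$P(F)\le(1+O(\eta))P_S(F)+O(\eta Z).\tag{5}$$

Let $W=\min_i(a_i+2w_i)$, so that $0\le F\le W$. Let $\omega_i=a_iR_i+2w_i+3\theta$. Fix a level $0<t<W$. Call cluster $i$ *replaceable* if it is regular and $\omega_i\le\eta t$.

Let $(z,b)$ represent a replaceable cluster $i$. Since $a_i>t-2w_i\ge t/2$, we have $b\ge t/4$. Since $|\pi_i-a_i\rho_i|\le a_iR_i+2w_i$, Lemma 2.2 gives
$$|b\mu(x,z)-\pi_i(x)|\le9\eta\pi_i(x)+2\eta t.$$
Consequently,
$$\pi_i(x)>t\ \Longrightarrow\ b\mu(x,z)>(1-11\eta)t\ \Longrightarrow\ \pi_i(x)>(1-22\eta)t.$$
Let $A_t$ be the set of points that satisfy the middle condition for every replaceable cluster and the first condition for every other cluster. Then
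$$\{F>t\}\subseteq A_t\subseteq\{F>(1-22\eta)t\}.$$

Consider a member of $\mathcal I$ of size at least $t/4$ that represents no replaceable cluster. It is either unused or represents a cluster with $\omega_i>\eta t$. Let $\mathcal I'$ be the set of unused islands that are not exceptions in Lemma 2.4(b). It follows that $A_t\in\mathcal A_{j(t)}$, where
$$j(t)=1+8u+|\{i:\omega_i>\eta t\}|+|\{(z,b)\in\mathcal I':b\ge t/4\}|.$$
We apply Lemma 2.3(b) to $A_t$ and integrate over $0<t<W$. This gives
$$P(F)\le\frac{1+\eta}{1-22\eta}P_S(F)+\eta^3\theta\Bigl((1+8u)W+\frac1\eta\sum_i\omega_i+16M\Bigr).\tag{6}$$

By (1), (3) and $a_i\ge\theta$, we have $\theta M\le Z/\eta$ and $\theta\sum_i\omega_i=O(Z/\gamma)$. Since $W\le a_i+2w_i$ for every $i$, Lemma 2.4(a) gives
$$uW\le25UW+2M/\eta+2\sum_iw_i.$$
Thus (5) follows from (6) once we show that $\theta UW=O(Z)$. Observe that $\theta U=\min\{k\theta,(m+1)\tau\}$.

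If $m\ge1$, we average the bound $W\le a_i+2w_i$ over the empty clusters and obtain
$$\theta UW\le k\theta\tau+\frac{2(m+1)\tau}m\sum_{i\text{ empty}}w_i\le\lambda+4\sum_ia_iw_i.$$
If $m=0$, we average it over all clusters and obtain
$$\theta UW\le\frac{2\tau}k+2\theta\sum_iw_i\le2\lambda+2\sum_ia_iw_i.$$
In both cases the last inequality uses (1). ∎

### 2.6. Quality of the Extension

**Lemma 2.6.** *We have*
$$\mathbf E_T\sum_i\nu_i(g_i)\le\sum_i\sigma_i(g_i)+O(\eta B+\lambda).\tag{7}$$
*Moreover, for an absolute constant $c_2$, with probability at least $1-2s^{-3}$ over $T$,*
$$\nu_i(\phi)\le\sigma_i(\phi)+c_2\eta a_i\quad\text{for every test }\phi\text{ of every cluster }i.\tag{8}$$

*Proof.* Let $\Psi_t$ be the sum of all weights before step $t$, so that $\Psi_1\le s^{-2}$. Let $\Gamma=\sum_i\sigma_i(g_i)+c_1\eta(B+\lambda)\le3$. For the weights of step $t$, the definition of $\chi_t$ gives
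$$\sum_i\nu_i^t(g_i+h_i)=P\bigl(\min_i(g_i+h_i)\bigr).$$
Hence, by Lemma 2.5,
$$\mathbf E[\Psi_{t+1}-\Psi_t\mid x_1,\dots,x_{t-1}]=\eta\sum_{i,\phi}w_{i\phi}\bigl(\nu_i^t(\phi)-q_{i\phi}\bigr)\le\eta\Bigl(\Gamma-\sum_i\nu_i^t(g_i)\Bigr).$$
Summing over $t$, we get
$$\mathbf E\Psi_{s+1}+\eta s\,\mathbf E\sum_i\nu_i(g_i)\le s^{-2}+\eta s\Gamma.$$
Both terms on the left are nonnegative. This proves (7), and it also shows that $\mathbf E\Psi_{s+1}\le s$. So with probability at least $1-s^{-3}$, no final weight exceeds $s^8$ times its initial value.

Fix a test, and put $y_t=\phi(x_t)\mathbf 1[\chi_t(x_t)=i]$ and $q=q_{i\phi}\le2$. We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $(y_t-q)^2\le y_t+2q$. The bound on the final weight therefore yields
$$\eta(1-\eta)\sum_ty_t\le\eta(1+2\eta)sq+8\ln s.$$
The conditional mean of $y_t$ is $\nu_i^t(\phi)$. Thus the partial products of $(1-\eta y_t)\exp(\eta\nu_i^t(\phi))$ form a nonnegative supermartingale. By Markov's inequality, with probability at least $1-s^{-5}$,
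$$\eta s\,\nu_i(\phi)\le\eta(1+\eta)\sum_ty_t+5\ln s.$$
Since $q\le2a_i$ and $\ln s/(\eta s)\le\eta a_i$, the last two displays imply (8) for this test. We finish with a union bound over the at most $s^2$ tests. ∎

**Lemma 2.7.** *For both objectives, $\mathbf E_T[\mathrm{cost}(\nu)]\le\mathrm{cost}(\sigma)+O(\gamma B+\lambda)$.*

*Proof.* Costs are at most $1$, so the failure of (8) contributes $O(\lambda)$ to the expectation. Suppose that (8) holds. The constant test gives $\nu_i(V)\le(1+c_2\eta)a_i\le2a_i$.

*Balanced k-median.* We have $\rho_i=2R_i\varphi_i(\cdot,c_i)+e_i$, and $\varphi_i(\cdot,c_i)$ is a test. Therefore
$$\nu_i(V)\nu_i(\rho_i)\le(1+c_2\eta)\bigl(a_i\sigma_i(\rho_i)+\nu_i(g_i)-\sigma_i(g_i)+2c_2\eta a_i^2R_i\bigr).$$
The right side is nonnegative for every $T$. Summing, taking expectations, and using (3), (7) and $\eta=\gamma^2$ proves the claim.

*Min-sum clustering.* By (8), the function
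$$\delta(y)=\varphi_i(\nu_i,y)-\varphi_i(\sigma_i,y)$$
is at most $c_2\eta a_i$ on $S$. By (∗), it is everywhere within $3\eta a_i$ of a linear combination $\tilde\delta$ of two members of $\mathcal F$. The basic set $\{\tilde\delta>(c_2+3)\eta a_i\}$ misses $S$. By Lemma 2.3(b), its $P$-measure is at most $\xi\le\eta a_i$.

We have $\delta\le2a_i$ on this set and $\delta\le(c_2+6)\eta a_i$ outside it. Since $\nu_i\le P$, we conclude that
$$\varphi_i(\nu_i,\nu_i)-\varphi_i(\sigma_i,\sigma_i)=\nu_i(\delta)+\sigma_i(\delta)\le O(\eta a_i^2).\tag{9}$$

By the definition of $\varphi_i$,
$$2R_i\varphi_i(x,y)+e_i(x)+e_i(y)=\max\{\mu(x,y),\,e_i(x)+e_i(y)\}.\tag{10}$$
Thus $\mu(\nu_i,\nu_i)\le2R_i\varphi_i(\nu_i,\nu_i)+2(1+c_2\eta)\nu_i(g_i)$. Together with (3), (7) and (9), this gives
$$\mathbf E_T[\mathrm{sum}(\nu)]\le\sum_i\bigl(2R_i\varphi_i(\sigma_i,\sigma_i)+2a_i\sigma_i(e_i)\bigr)+O(\gamma B+\lambda).$$

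The maximum in (10) equals $\mu(x,y)$ unless both $e_i(x)$ and $e_i(y)$ are positive. By Markov's inequality, $\sigma_i(\{e_i>0\})\le\gamma a_i$. Integrating (10) against $\sigma_i$ in both arguments therefore gives
$$2R_i\varphi_i(\sigma_i,\sigma_i)+2p_i\sigma_i(e_i)\le\mu(\sigma_i,\sigma_i)+2\gamma a_i\sigma_i(e_i).$$
Finally, $\sum_ia_i\sigma_i(e_i)\le B$ and $\sum_i(a_i-p_i)\sigma_i(e_i)\le k\theta^2\le\lambda$. The claim follows. ∎

### 2.7. Concluding the Proof of Theorem 1

*Proof of Theorem 1.* Suppose first that $n\le s^{12}$. We combine Lemmas 2.3 and 2.7 with (3) and add the merging cost $O(\lambda\log k)$. For large enough $c_0$, this proves the theorem with failure probability $s^{-3}$.

If $n>N=s^{12}$, let $V'$ consist of $N$ independent uniform points of $V$, regarded as distinct, and draw $S$ from $V'$. The space $V'$ is used only in the analysis. Except with probability $s^2/N$, the sample uses distinct positions of $V'$. Conditioned on this event, $S$ is a uniform sample of $V$, and the other points of $V'$ are independent of it.

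Fix $S$ and $\sigma$. The value $\mathbf E_T[\mathrm{cost}(\nu)]$ is the mean of a $[0,1]$-valued function of $s+2$ independent points, namely $T$ and a pair $x,y$. This function is the same for $V$ and for $V'$.

Draws from $V'$ repeat a position or hit a position of $S$ with probability $O(s^2/N)$. So the expected value for $V'$ is within $O(s^2/N)$ of the value for $V$. Changing one point of $V'$ outside $S$ changes the value for $V'$ by at most $(s+2)/N$. By Lemma A.2 and Chebyshev's inequality, the two values differ by more than $s^{-2}\le\lambda$ with probability $O(s^{-6})$. The theorem for $V'$ thus implies the theorem for $V$. ∎

## 3. SUBLINEAR-TIME ALGORITHMS FOR THE TWO PROBLEMS

**Theorem 2.** *Let $2\le k\le Q$ and $0<\beta\le1$. There is a sample size*
$$s=O\bigl(\beta^{-12}s^*(k,Q)\log^3(Q/\beta)\bigr)$$
*for which the following statements hold.*

*(a) If $\mathbb A$ is an $\alpha$-approximation algorithm for min-sum $k$-clustering, then the scheme defines a partition of $V$ of expected cost at most $(1+\beta)\alpha\,\mathrm{opt}_{\rm sum}(V)+\epsilon$.*

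*(b) If $\mathbb A$ is an $\alpha$-approximation algorithm for balanced $k$-median, then the expected cost is at most $2(1+\beta)\alpha\,\mathrm{opt}_{\rm bal}(V)+\epsilon+\Delta/n$.*

*(c) $\mathbf E\,|\mathrm{opt}_{\rm sum}(S)-\mathrm{opt}_{\rm sum}(V)|\le\beta\,\mathrm{opt}_{\rm sum}(V)+\epsilon$.*

*The algorithms in (a) and (b) are local. They inspect at most $2s+1$ points and take time $O(ks^2)$ in addition to one call of $\mathbb A$.*

*Proof.* For the stated $s$, the additive term of Theorem 1 and the quantity $\Delta s^{-2}$ are both at most $\epsilon/2$. Label the points independently according to $\nu$. The expected min-sum cost equals $\mathrm{sum}(\nu)$, because $\mu(x,x)=0$. The expected balanced cost exceeds $\mathrm{bal}(\nu)$ by at most $\Delta/n$, which accounts for the pairs $x=y$.

Restricting an optimal partition of $V$ to $S$ shows that
$$\mathbf E\,\mathrm{opt}_{\rm bal}(S)\le\mathbf E\,\mathrm{opt}_{\rm sum}(S)\le\mathrm{opt}_{\rm sum}(V)\le2\,\mathrm{opt}_{\rm bal}(V).$$
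Theorem 1 now gives (b). It gives (a) if we first choose the best center in each cluster of $S$, so that $\mathrm{bal}(\sigma)\le\mathrm{sum}(\sigma)$.

For (c), let $\sigma$ be optimal and put
$$Y=(1+\beta)\mathrm{opt}_{\rm sum}(S)+\epsilon-\mathrm{opt}_{\rm sum}(V).$$
By Theorem 1, $Y\ge0$ with probability at least $1-s^{-2}$. Also $Y\ge-\Delta$ always. Hence $\mathbf E|Y|\le\mathbf EY+\epsilon\le\beta\,\mathrm{opt}_{\rm sum}(V)+2\epsilon$. This gives (c) with $2\beta$ and $3\epsilon$ in place of $\beta$ and $\epsilon$, and we rescale the parameters. ∎

Since the two optima are within a factor 2, part (c) also gives a constant-ratio estimate of $\mathrm{opt}_{\rm bal}(V)$.

## 4. A MATCHING LOWER BOUND

**Theorem 3.** *For every $\alpha\ge1$ there is $c>0$ such that the following holds for either objective and all $2\le k\le cQ$. Consider a randomized, possibly adaptive, algorithm that on every ultrametric of diameter at most $\Delta$*

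- *returns, with probability at least $2/3$, a number between $\mathrm{opt}/\alpha-\epsilon$ and $\alpha\,\mathrm{opt}+\epsilon$; or*
- *locally computes a clustering of expected cost at most $\alpha\,\mathrm{opt}+\epsilon$.*

*Then in the worst case it inspects at least $c\,s^*(k,Q)/\log^4Q$ points.*

Since the objectives are within a factor 2, it suffices to treat min-sum clustering. We take $\Delta=1$. We use zero distances, which can be replaced by an arbitrarily small positive number. The notation of this section is independent of Section 2.

### 4.1. The Hard Instances

Let $K=4000\alpha^2$. The construction has parameters $m,p,q$ with $1\le m\le k/2$ and $0<q\le p\le1/(2k)$, and nonnegative numbers $X_1,\dots,X_m$. It consists of $k-2m$ single locations of weight $p$ and of $m$ gadgets. Gadget $j$ has four locations:

| Location | Weight | Distance to the locations listed above it |
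|---|---|---|
| $G_j$ | $a$ | |
| $F_j$ | $p$ | $q/(K^3a)$ |
| $A_j$ | $p/K^2$ | $q/(K^2p)$ |
| $O_j$ | $qX_j$ | $1/K^2$ |

All other distances are $1$. We choose $a$ so that the locations other than the $O_j$ have total weight $1$. Then $p\le1/(2m)\le a\le1/m$, and the distances form an ultrametric.

The *price* of a pair of locations is their distance times the product of their weights. The *weighted cost* of a clustering is twice the total price of the unordered pairs inside clusters. Put
$$\kappa=pq/K^4,\qquad D=\min\{a/p,\ p/q\}.$$
The idea is that $F_j$ should join $A_j$ when $O_j$ is absent and should join $G_j$ otherwise, while the weight of $O_j$ is too small to be measured.

**Lemma 4.1.** *(a) The optimal weighted cost is at most $2\kappa\sum_j\bigl(1+K\mathbf 1[X_j>0]+X_j\bigr)$.*

*(b) Suppose that $X_j\ge1/K$ for all $j$, and that either $D\ge Km$ or $D=p/q\ge K$. Then every $k$-clustering has weighted cost at least $Km\kappa/2$.*

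*Proof.* For (a), give each single location its own cluster. If $X_j=0$, use the clusters $\{G_j\}$ and $\{F_j,A_j,O_j\}$, at price $\kappa$. Otherwise use $\{G_j,F_j\}$ and $\{A_j,O_j\}$, at price $(K+X_j)\kappa$.

For (b), call the $G_j$, the $A_j$, and the single locations *anchors*. There are exactly $k$ anchors. From the table we read off three facts.

1. Any pair of anchors has price at least $D\kappa$.
2. The pair $F_j,O_j$ has price at least $K\kappa$. So does any pair consisting of $F_j$ or $O_j$ and an anchor other than $A_j$.
3. Any two non-anchors from different gadgets have price at least $(q/K)^2=K^2(q/p)\kappa$.

We show that the total price is at least $Km\kappa/4$. If both $F_j$ and $O_j$ lie in clusters with anchors, then some cluster contains a pair from fact 2 for this $j$. These pairs are distinct for distinct $j$, so we are done if this happens for at least $m/2$ gadgets.

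Otherwise, let $g\ge1$ be the number of clusters without anchors. They contain $N\ge m/2$ non-anchors from distinct gadgets. Also, at least $g$ pairs of anchors share a cluster, at total price at least $gD\kappa$. This suffices if $D\ge Km$, or if $D\ge K$ and $g\ge N/2$.

In the remaining case, $D=p/q$ and $g<N/2$. The $N$ non-anchors form at least $N(N/g-1)/2\ge N^2/(4g)$ pairs inside clusters. The total price is thus at least
$$gD\kappa+\frac{K^2N^2\kappa}{4gD}\ge KN\kappa\ge Km\kappa/2.\qquad∎$$

**Lemma 4.2.** *If $c$ is small enough in terms of $K$, the parameters can be chosen so that $m\kappa=\epsilon$, the condition on $D$ in Lemma 4.1(b) holds, and $1/q=\Theta_K(s^*(k,Q))$.*

*Proof.* If $k\le Q^{2/5}$, take
$$m=\lfloor\sqrt{k/2}\rfloor,\qquad p=\frac1{Kk},\qquad q=\frac{K^5\epsilon k}m.$$
Then $a/p\ge Kk/(2m)\ge Km$. Also $p/q=m/(K^6\epsilon k^2)\ge Km$, because $\epsilon k^2\le Q^{-1/5}$ and $Q\ge2/c$. Here $1/q=\Theta_K(Q/\sqrt k)$.

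If $k>Q^{2/5}$, take
$$m=\lfloor k/2\rfloor,\qquad q=\bigl(K^4\epsilon\sqrt k/m\bigr)^{2/3},\qquad p=\sqrt{q/k}.$$
Then $kq=\Theta_K((\epsilon k)^{2/3})$ is small. Hence $kp=\sqrt{kq}\le1/2$ and $p/q=1/\sqrt{kq}\ge K$. Since $a\ge1/k$, we have $p^2\le aq$, and so $D=p/q$. Here $1/q=\Theta_K(k^{1/3}Q^{2/3})$.

In each case $m\kappa=\epsilon$, and the term obtained is the larger term of $s^*$. ∎

### 4.2. Hiding the Light Locations

**Lemma 4.3.** *For every integer $L\ge1$ there are random variables $X^+,X^-$ in $[0,L^4]$ with the same first $L$ moments, such that $X^+\ge1/K$ always and $\mathbf{Pr}[X^->0]\le\mathbf EX^-\le7/K$.*

*Proof.* Let $z_0=1/K$, and let $z_j=j^4$ for $1\le j\le L$. By Lagrange interpolation, every polynomial $f$ of degree at most $L$ satisfies
$$f(0)=\sum_{j=0}^Lv_jf(z_j),\qquad v_j=\prod_{i\ne j}\frac{z_i}{z_i-z_j}.$$
We have $v_0>0$. For $j\ge1$, with products over $1\le i\le L$, $i\ne j$,
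$$\prod_i\frac{i^2}{|i^2-j^2|}=\frac{2(L!)^2}{(L-j)!(L+j)!}\le2,\qquad\prod_i\frac{i^2}{i^2+j^2}\le\frac1{j^2}.$$
The factor of $v_j$ with $i=0$ has absolute value at most $2/(Kz_j)$. Hence $|v_j|z_j\le4/(Kj^2)$.

Consider the signed measure with mass $v_j$ at $z_j$ and mass $-1$ at $0$. Its positive and negative parts have the same moments of orders $0,\dots,L$, and their common total mass is at least $1$. Normalize them to obtain the laws of $X^+$ and $X^-$. Then $X^+\ge1/K$, the variable $X^-$ is either $0$ or at least $1$, and $\mathbf EX^-\le\sum_j4/(Kj^2)\le7/K$. ∎

Let $L=\lceil2\log_2Q\rceil$. We define two input distributions $\mathcal D^+$ and $\mathcal D^-$. First draw $X_1,\dots,X_m$ as independent copies of $X^+$ or of $X^-$, respectively. Then place each of $n$ points independently at a location chosen with probability proportional to its weight.

**Lemma 4.4.** *If $rqL^4\le1/2$, then the locations of $r$ points have distributions under $\mathcal D^+$ and $\mathcal D^-$ that are within total variation distance $\epsilon$.*

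*Proof.* Generate the locations by rejection sampling. Propose a location as if each $O_j$ had weight $qL^4$. Accept a proposal $O_j$ with probability $X_j/L^4$, and accept all other proposals. The sequence of proposals is independent of the $X_j$.

Stop at the $r$-th proposal that is none of the $O_j$. By then at least $r$ locations have been accepted. The number $N_j$ of proposals of $O_j$ is negative binomial, and
$$\mathbf{Pr}[N_j>L]\le\mathbf E\binom{N_j}{L+1}=\binom{r+L}{L+1}(qL^4)^{L+1}\le(rqL^4)^{L+1}\le\epsilon^2.$$
So all $N_j$ are at most $L$, except with probability $m\epsilon^2\le\epsilon$.

Given such a sequence of proposals, the probability of any pattern of acceptances is a product over $j$ of expectations of polynomials in $X_j$ of degree at most $L$. By Lemma 4.3, it is the same under both distributions. ∎

### 4.3. Concluding the Proof of Theorem 3

*Proof of Theorem 3.* Choose the parameters by Lemma 4.2. Some optimal clustering keeps the points of each location together, since all of them can be moved to a cluster that is cheapest for one of them. Therefore, as $n\to\infty$, the optimum converges to the optimal weighted cost divided by the square of the total weight.

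The total weight is $1+q\sum_jX_j$. Since $qm\le1$ and $\mathbf EX^\pm\le7/K$, it exceeds $2$ with probability at most $7/K$. For large $n$, Lemmas 4.1 and 4.3 now give the following.

- Under $\mathcal D^-$, we have $\mathbf E\,\mathrm{opt}\le19\epsilon$. Hence $\mathrm{opt}\le380\epsilon$ with probability at least $0.95$.
- Under $\mathcal D^+$, we have $\mathrm{opt}\ge K\epsilon/9\ge444\alpha^2\epsilon$ with probability at least $0.95$.

Suppose that the algorithm inspects at most $s$ points, where $(2s+2)qL^4\le1/2$. We may reveal the location of every inspected point. Given the $X_j$, each new point has an independent location, however the point was selected. So Lemma 4.4 also applies to adaptive algorithms.

An estimation algorithm returns a number at most $381\alpha\epsilon$ with probability at least $2/3-0.05$ under $\mathcal D^-$. Under $\mathcal D^+$ it does so with probability at most $1/3+0.05$. As $\epsilon\le c/2$, this contradicts Lemma 4.4.

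For a local algorithm, choose independent uniform points $x,y$ and compute both labels with the same random string. Output $\mu(x,y)$ if the labels agree, and $0$ otherwise. This experiment inspects at most $2s+2$ points. Its output lies in $[0,1]$, and its mean is the expected cost of the clustering. The mean is at most $20\alpha\epsilon$ under $\mathcal D^-$ and at least $400\alpha^2\epsilon$ under $\mathcal D^+$. This again contradicts Lemma 4.4.

Hence $2s+2>1/(2qL^4)=\Omega_\alpha(s^*/\log^4Q)$. Since $s^*\ge Q^{4/5}$ and $Q\ge2/c$ is large, the theorem follows. ∎

## APPENDIX A: CONCENTRATION BOUNDS

We use the following standard inequalities.

**Lemma A.1 (Chernoff–Hoeffding bounds).** *Let $X$ be the average of $N$ independent random variables in $[0,1]$, and let $\mathbf EX=p>0$. For $\delta>0$, $0<\eta\le1$ and $p'\ge p$,*
$$\mathbf{Pr}[X\le p-\delta]\le e^{-N\delta^2/(2p)},\qquad\mathbf{Pr}[|X-p|\ge\eta p']\le2e^{-N\eta^2p'/3},\qquad\mathbf{Pr}[|X-p|\ge\delta]\le2e^{-2N\delta^2}.$$

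**Lemma A.2 (Efron–Stein bound).** *If a function of $N$ independent random variables changes by at most $d$ when one variable is changed, then its variance is at most $Nd^2$.*
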